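# An Instance-Sensitive Quantifier Elimination Algorithm for Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of quantifier elimination in linear real arithmetic by the number of hyperplanes that the intermediate results need, rather than the number that elimination could generate. Let $\Phi$ be a prenex formula with $n$ atoms and $d$ variables, $\ell$ of them free. Suppose that each set obtained by eliminating some innermost quantifiers can be described with $h^*$ hyperplanes, with arbitrary real coefficients. Without being given these descriptions, our algorithm computes an equivalent disjunctive normal form in deterministic time $|\Phi|^{O(1)}(d+n+h^*)^{O(d)}$. On every input, the output uses at most $O(\ell\log(h+1))$ times the least possible number $h$ of hyperplanes. The worst case remains doubly exponential.

A randomized variant outputs a formula with shared subformulas and has the same guarantee on hyperplanes. With an SMT solver as an oracle, its expected time is polynomial in $|\Phi|$, $h$ and the size of the smallest piecewise affine programs that supply witnesses for the quantifiers. In this oracle model it is polynomially bounded by the best run of Monniaux's algorithm, and exponentially faster on some inputs.

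## 1 Introduction

A formula made of linear inequalities, Boolean connectives and quantifiers over the reals defines a set of points. Eliminating its quantifiers means finding a quantifier-free definition of that set. For example, projecting the two disjuncts of
$$\exists y\,(0\le x\le y\le 1\ \vee\ 1\le y\le x\le 2)$$
gives $0\le x\le 1\vee 1\le x\le 2$. The boundary $x=1$ occurs in this answer, but it is not a feature of the set. When more quantifiers remain, such superfluous boundaries get combined with all the others.

Monniaux [14] gave an algorithm, ExistElim, that combines satisfiability modulo theory (SMT) with polyhedral projection and outputs a disjunctive normal form (DNF). His analysis charges for every inequality that Fourier–Motzkin elimination could produce. It yields the bound $2^{n^{2^q}}$ for $n$ atoms and $q$ quantifiers. The best general bounds are doubly exponential [2, 7, 21], and some formulas require that much [21]. These bounds also depend only on the syntax of the input.

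We use a semantic count instead. Let $h(S)$ be the least number of hyperplanes in any quantifier-free linear definition of a set $S$, whatever its Boolean structure and its real coefficients. For prenex formulas we prove two results.

- If the formula has $d$ variables and $h(S)\le h^*$ for each set met while eliminating them one at a time, then a DNF can be computed in time $|\Phi|^{O(1)}(d+n+h^*)^{O(d)}$, deterministically and without an oracle (Theorem 1). This is singly exponential whenever $h^*$ is, for any number of alternations. With $\ell$ free variables, the number of hyperplanes in the output is always within a factor $O(\ell\log(h+1))$ of the optimum $h$.
- With an SMT oracle, randomization, and sharing of subformulas in the output, both the exponent $d$ and the dependence on $h^*$ disappear. The expected time is polynomial in the input length, in $h$ for the final set, and in the size of the smallest witness programs (Theorem 2).

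Both results rest on a criterion that turns the choice of hyperplanes into a covering problem. We know of no earlier elimination algorithm with either guarantee. They are bounds for each instance, and they do not lower the known worst-case bound.

## 2 Ingredients of the Algorithm

### 2.1 Generalities

The input is
$$\Phi=Q_1\vec v_1\cdots Q_\omega\vec v_\omega\,F,\qquad \omega\ge1,$$
where $F$ is a Boolean combination of $n$ linear inequalities with rational coefficients. Its length in bits is $|\Phi|$. Block $j$ has $k_j\ge1$ variables, and $q=\sum_j k_j$. Adjacent blocks may carry the same quantifier, so one may always take every $k_j=1$. There are $\ell\ge1$ free variables; a sentence receives a dummy one.

Put $d_j=\ell+k_1+\dots+k_j$ and $d=d_\omega$. Deleting the first $j$ blocks leaves a formula that defines a set $S_j\subseteq\mathbb R^{d_j}$. We want a quantifier-free definition of $S_0$.

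A *flat* is an affine subspace. A hyperplane is given by a nonconstant affine form. The *cells* of a finite set $\mathcal H$ of hyperplanes are the nonempty sets obtained by fixing a sign in $\{-,0,+\}$ for each form. We call $\mathcal H$ *adequate* for $S$ if $S$ is a union of its cells.

The hyperplanes of a quantifier-free definition are adequate. Conversely, an adequate set gives a definition with two atoms, $f\ge0$ and $-f\ge0$, per hyperplane. Thus $h(S)$ is the least size of an adequate set. We write $h_j=h(S_j)$.

In $\mathbb R^p$, a set of $N$ hyperplanes has at most $\sum_{i\le p}2^i\binom Ni$ cells. This is at most $(2N+1)^p$, and at most $(6N/p)^p$ when $N\ge p$. A *table* for $S$ is a rational adequate set together with the list of its cells contained in $S$. A table is therefore a DNF.

### 2.2 Building blocks

Linear programming decides a rational system of sign conditions, and finds a solution, in polynomial time [19]. By inserting forms one at a time, we can thus list all cells, each with a rational sample point, in time polynomial in $(2N+1)^p$ and the length of the forms.

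The second building block is the classical description of a projection.

**Lemma 1.** Let $\mathcal H$ be adequate for $S\subseteq\mathbb R^p\times\mathbb R^k$, and consist of $N$ integer forms with coefficients at most $2^B$ in absolute value. In time polynomial in $(N+1)^{k+1}$ and the length of $\mathcal H$, one can compute a set $\mathrm{Project}(\mathcal H)$ adequate for both $\exists\vec v\,S$ and $\forall\vec v\,S$. It has fewer than $(N+1)^{k+1}$ forms, with coefficients at most $2^{(k+1)(B+k)}$ in absolute value.

*Proof.* Write the forms as $a_i\cdot v+b_i(x)$, and consider a cell with signs $\sigma_i$. By Motzkin's transposition theorem [19], its fibre over $x$ is empty exactly when some $\lambda$ satisfies the following conditions:

- $\sum\lambda_ia_i=0$, and $\lambda_i\sigma_i\ge0$ for all $i$;
- either $\sum\lambda_ib_i(x)<0$, or this sum is zero and some $\lambda_i\sigma_i>0$.

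Every linear dependency among the $a_i$ is a sum of dependencies of minimal support whose signs agree with its own. If $\lambda$ satisfies the conditions, so does one of these summands.

A minimal support has at most $k+1$ elements and determines $\lambda$ up to scale. Let $\mathrm{Project}(\mathcal H)$ consist of the corresponding nonconstant forms $\sum\lambda_ib_i$. Their signs at $x$ determine which cells meet the fibre over $x$, which proves adequacy. By Cramer's rule, their coefficients can be taken to be minors of order at most $k+1$. ∎

Put $K_j=\prod_{i>j}(k_i+1)\le2^q$. Iterating Lemma 1 from the atoms of $F$ shows that
$$h_j<(n+1)^{K_j},\quad\text{and $S_j$ has an adequate set with coefficients of }2^q|\Phi|^{O(1)}\text{ bits.}\tag{1}$$

The third building block is deterministic sampling, due to Chazelle and Matoušek [6]. Let $X$ be a finite set with a family of subsets, called ranges. Suppose that the ranges have $O(|Y|)^e$ traces on each $Y\subseteq X$, and that these can be listed in $O(|Y|)^{e+1}$ operations. For $r\ge2$, one can then compute, in $(er)^{O(e)}|X|$ operations, a set $Y\subseteq X$ of size $O(er^2\log(er))$ such that
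$$\left|\frac{|R\cap Y|}{|Y|}-\frac{|R|}{|X|}\right|\le\frac1r\quad\text{for every range }R.$$
Such a $Y$ is a *$1/r$-approximation* of $X$.

For us, $X$ is a set of rational flats in $\mathbb R^p$, and the ranges are the sets $\{E\in X:E\subseteq V\}$, where $V$ is a flat or is empty. Every trace on $Y$ is cut out by the affine hull of at most $p+1$ members of $Y$. We may therefore take $e=p+1$, each operation being a computation in linear algebra.

## 3 Quantifier Elimination Algorithm

We first characterize adequate sets, then show how to find a small one, and then give the elimination loop.

### 3.1 Essential Flats

Let $S\subseteq\mathbb R^p$ have a finite adequate set, and put $h=h(S)$. Near any point $x$, the set $S$ coincides with $x+T_x$, where $T_x$ is the cone
$$T_x=\{u: x+\varepsilon u\in S\text{ for all small }\varepsilon>0\}.$$
Consider the linear space $L_x=\{u:T_x+\mathbb Ru=T_x\}$. We call the flats $E_x=x+L_x$ the *essential flats* of $S$. They are the affine hulls of the faces in Nef's theory of polyhedra [17]; see also [4].

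If $y\in E_x$ is close to $x$, then $S$ coincides near $y$ with $x+T_x=y+T_x$. Hence $T_y=T_x$, and in particular $y\in S$ if and only if $x\in S$.

**Lemma 2.** A finite set $\mathcal H$ of real hyperplanes is adequate for $S$ if and only if every essential flat is an intersection of members of $\mathcal H$. The empty intersection is $\mathbb R^p$.

*Proof.* Suppose that $\mathcal H$ is adequate. Let $A\supseteq E_x$ be the intersection of the members that contain $E_x$. Choose $y\in E_x$ close to $x$ and lying on no other member. Near $y$, membership in $S$ depends only on the signs of the forms that vanish on $A$. So the direction of $A$ lies in $L_y=L_x$, and $A=E_x$.

Conversely, let $x$ belong to a cell $C$. The flat $E_x$ is an intersection of members through $x$, and each of them contains $C$. Hence $C\subseteq E_x$, and membership in $S$ is constant on $C$ near $x$. Since $C$ is connected, membership is constant on $C$. ∎

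It follows that there are at most $(h+1)^p$ essential flats. If $S$ has a rational adequate set, they are rational. Moreover, every adequate set contains the *essential hyperplanes*, that is, the essential flats of dimension $p-1$.

Call $S$ *regular* if it or its complement is the closure of an open set.

**Lemma 3.** If $S$ is regular, its essential hyperplanes are adequate.

*Proof.* Complementation preserves essential flats, so let $S$ be the closure of an open set. From each full-dimensional cell of the essential hyperplanes, remove the essential flats of codimension at least two. What remains is connected, and $E_x=\mathbb R^p$ at each of its points. It thus lies inside $S$ or outside $S$.

These remainders are together dense in $\mathbb R^p$. So $S$ is a union of closures of full-dimensional cells, and hence a union of cells. ∎

In general, further hyperplanes are needed, and there is no canonical choice for them. We construct them as follows.

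**Lemma 4.** Let $V\ne\mathbb R^p$ be a nonempty flat, defined by independent rational forms $f_0,\dots,f_c$. Let $A_1,\dots,A_t$ be real flats not contained in $V$. For some integer $\theta\in[0,pt]$, the form $\sum_i\theta^if_i$ defines a hyperplane that contains $V$ and none of the $A_j$.

*Proof.* The form is nonzero and vanishes on $V$. Choose $a_j\in A_j\setminus V$. Then $\sum_i\theta^if_i(a_j)$ is a nonzero polynomial in $\theta$ of degree less than $p$. Take $\theta$ outside the roots of these $t$ polynomials. ∎

We store flats in reduced echelon form, so that their length does not depend on how they were found. We apply Lemma 4 only when $V$ is the affine hull of at most $p$ essential flats and $t\le(h+1)^p$. By Lemma 2 and Cramer's rule, we obtain:

> $(\ast)$ If $S$ has *some* adequate set with integer coefficients of $B$ bits, the hyperplanes so constructed have length $(p+B)^{O(1)}$.

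Here we used that $\log(h+1)=O(pB)$.

### 3.2 Simplification

Given a set $\mathcal G$ of hyperplanes and an essential flat $E$, let $A_E$ be the intersection of the members of $\mathcal G$ that contain $E$. A flat $V$ *helps* $E$ if $E\subseteq V$ and $A_E\not\subseteq V$. Adding to $\mathcal G$ a hyperplane that helps $E$ lowers $\dim A_E$ by one.

**Algorithm Simplify.** The input is a table for $S\subseteq\mathbb R^p$ with $N$ hyperplanes.

1. Compute the essential flats. Let $\mathcal G$ be the set of essential hyperplanes.
2. While $X=\{E\text{ essential}:A_E\ne E\}$ is nonempty:
   - compute a $1/(4N)$-approximation $Y$ of $X$;
   - among the affine hulls of at most $p$ members of $Y$, choose a flat $V$ that helps the most members of $X$;
   - add to $\mathcal G$ a hyperplane through $V$ that helps all these members, using Lemma 4.
3. Return the table for $S$ over $\mathcal G$.

**Proposition 1.** Simplify returns a table for $S$ with $O(p\,h\log(h+1))$ hyperplanes, and with exactly $h$ if $S$ is regular. Its time is polynomial in $(p+N+1)^p$ and the length of the input forms.

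*Proof.* On exit, $\mathcal G$ is adequate by Lemma 2. If $S$ is regular, the loop is never entered, by Lemmas 2 and 3, and $|\mathcal G|=h$.

To count the iterations, we use the potential argument for greedy submodular covering [22]. Put
$$\delta=\sum_{E}(\dim A_E-\dim E)\ \ge\ |X|.$$
Let $\mathcal H^*$ be an adequate set of $h$ real hyperplanes. Intersecting $A_E$ with the members of $\mathcal H^*$ that contain $E$ gives $E$. Only members that help $E$ can lower the dimension, each by at most one. So at least $\dim A_E-\dim E$ members help $E$. Summing over $E$, some $H\in\mathcal H^*$ helps at least $\delta/h$ members of $X$.

Let $V_0\subseteq H$ be the affine hull of the members of $Y$ contained in $H$. The ranges of $V_0$ and $H$ have the same trace on $Y$. Since $N\ge h$, the number of members of $X$ contained in $H$ but not in $V_0$ is at most
$$\frac{2|X|}{4N}\le\frac{\delta}{2h}.$$
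Every member that is helped by $H$ and contained in $V_0$ is helped by $V_0$. Hence $V_0$ helps at least $\delta/(2h)$ members, and in particular is nonempty. Its dimension is less than $p$, so it is the hull of at most $p$ members of $Y$. It is therefore among the flats examined.

Each iteration thus multiplies $\delta$ by at most $1-1/(2h)$. Initially $|\mathcal G|\le h$ and $\delta\le p(h+1)^p$. There are at most $1+2h\ln(p(h+1)^p)$ iterations, and none if $h=0$. This proves the size bound.

It remains to implement step 1. The cone $T_x$ and the flat $E_x$ depend only on the input cell containing $x$, so it suffices to treat the sample points. The hyperplanes through $x$ cut space into cones, and the table tells which of them make up $T_x$.

A linear space $L$ fails to leave $T_x$ invariant exactly when $u-u'\in L$ for some $u$ in a cone inside $T_x$ and some $u'$ in a cone outside it. This is one linear program for each pair of cones. By Lemma 2, $E_x$ is the largest intersection of input hyperplanes through $x$ whose direction passes this test. There are at most $(N+1)^p$ intersections to try.

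Finally, $|Y|=(p+N)^{O(1)}$, so each iteration examines $(p+N)^{O(p)}$ flats. Step 3 looks up one sample point of each new cell in the input table. All steps meet the stated time bound. ∎

The approximation $Y$ is what keeps the exponent linear in $p$. Searching the hulls of all essential flats would only give an exponent of order $p^2$.

### 3.3 Main Algorithm

**Algorithm Elim.**

1. Build the table for $S_\omega$ over the atoms of $F$, and apply Simplify.
2. For $j=\omega,\dots,1$:
   - apply Project to the hyperplanes of the table for $S_j$;
   - build the table for $S_{j-1}$ over the resulting hyperplanes;
   - apply Simplify.
3. Return the table for $S_0$.

To label a cell in step 2, take its sample point $x$. If $Q_j=\exists$, test whether some cell inside $S_j$ meets the fibre over $x$. If $Q_j=\forall$, test whether no cell outside $S_j$ does.

**Theorem 1.** For every prenex formula $\Phi$, Elim returns an equivalent DNF. It is deterministic, uses no oracle, and takes a number of bit operations polynomial in
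$$|\Phi|+(d+n)^d+\sum_{j=1}^{\omega}(d+h_j)^{k_jd_{j-1}}.$$
In particular, if all $k_j=1$ and $h^*=\max_{j\ge1}h_j$, its time is $|\Phi|^{O(1)}(d+n+h^*)^{O(d)}$.

The output uses $O(\ell\,h_0\log(h_0+1))$ hyperplanes, and exactly $h_0$ if $S_0$ is regular.

Correctness and the bounds on the output follow by induction from Lemma 1 and Proposition 1. The running time is established in §5.1.

## 4 Possible Changes and Extensions

### 4.1 Deleting Hyperplanes Only

Scholl, Disch, Pigorsch and Kupferschmid [18] simplify descriptions of nonconvex polyhedra by detecting and removing redundant constraints. This is the closest predecessor of Simplify. Deletion alone, however, cannot give the bound of Proposition 1.

Describe the grid $\{1,\dots,r\}^p$, with $p\ge2$, by $p$ independent hyperplanes through each point, none of which contains a second grid point. Every grid point is an essential flat. By Lemma 2, none of these $pr^p$ hyperplanes can be deleted. Yet $h\le pr$, so Simplify returns $O(p^2r\log(pr))$ hyperplanes.

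### 4.2 Optimal Sets with Short Coefficients

An optimal cover of a rational polygon by convex pieces may require irrational coordinates [1]. No such obstacle arises when hyperplanes are counted.

**Proposition 2.** If $S\subseteq\mathbb R^p$ has an adequate set with integer coefficients of $B$ bits, it has an adequate set of exactly $h(S)$ rational hyperplanes, each of length $(p+B)^{O(1)}$.

*Proof.* Take a smallest adequate set and a member $H$. For each essential flat $E\subseteq H$, let $A_E$ be the intersection of the other members that contain $E$. Lemma 2 gives $A_E\cap H=E$. So either $A_E=E$, or $A_E\not\subseteq H$ and $\dim A_E=\dim E+1$. By minimality, the second case occurs.

Let $V\subseteq H$ be the affine hull of the essential flats contained in $H$. At most $p$ of them suffice to span it. Lemma 4 gives a hyperplane $H'\supseteq V$ that contains no $A_E$ of the second kind. Then $A_E\cap H'=E$ in both cases.

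By Lemma 2, replacing $H$ with $H'$ preserves adequacy. Replace the members one after another, and apply $(\ast)$. ∎

### 4.3 Using an SMT Solver

We now allow calls to a solver for quantifier-free linear formulas, and charge only for writing the query and reading the answer. We may assume that models have polynomial length, since linear programming can recompute them from the truth values of the atoms. The solver also serves as an NP oracle. The output may share subformulas: it is a Boolean circuit over linear inequalities.

A *program* is a finite sequence of assignments to new real variables, of three kinds:

- $z:=$ a rational affine combination of inputs and earlier variables;
- $z:=$ if $u\ge0$ then $v$ else $v'$;
- $z:=u\big/\big(1+\sum_{i<r}2^i[u_i\ge0]\big)$, where a bracket has value $0$ or $1$.

The third kind divides by an integer given in binary. The *size* $s$ of a program is its length in bits. A *decider* is a program that accepts when its output is nonnegative. Programs can simulate Boolean circuits.

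A program can be written as an SMT formula of polynomial size, with auxiliary variables. For the third kind of assignment, write $u=z+\sum_i2^iz_i$, where $z_i$ is $z$ or $0$ according to the sign of $u_i$.

Once the outcomes of the at most $s$ sign tests are fixed, every variable is an affine function of the inputs. Its coefficients have $s^{O(1)}$ bits: the product of all denominators and divisors is a common denominator, and each assignment multiplies magnitudes by at most $2^{O(s)}$. So programs can be evaluated at rational points in polynomial time. Also, the set accepted by a decider has an adequate set of at most $2^s$ forms, with coefficients of $s^{O(1)}$ bits.

A *witness program* for block $j$ is a program $\sigma_j$ such that, for all real $y$,
$$y\in S_{j-1}\iff(y,\sigma_j(y))\in S_j.$$
Let $w$ be the least total size of witness programs for all the blocks. They always exist (see §5.2). The algorithm is given neither the programs nor $w$.

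The next subroutine is the sampling method of Bshouty et al. [5], with the sample size controlled by a dual shatter function as in [16]. Juba and Meel [10] apply that method to Boolean Skolem functions.

We are given a polynomial-time recognizable set of *candidates*, which are strings of length at most $s$. Each candidate *passes* or *fails* each point of $\mathbb R^p$, according to a decider computable from it in polynomial time. We assume that the verdict at a point depends only on membership in one fixed set $Z$ and on the signs of $N\ge1$ affine forms attached to the candidate. Put $m=\lceil Cp\log_2(N+1)\rceil$, for a large absolute constant $C$.

**Algorithm Committee.** Start with an empty list $P$ of points, and repeat:

1. If no candidate passes all of $P$, give up.
2. Draw $m$ candidates independently and uniformly among those that do.
3. Ask the solver for a point failed by at least half of them. If there is none, return them. Otherwise add the point to $P$.

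**Lemma 5.** If Committee returns, every point is passed by more than half of the returned candidates. It does not give up if some candidate passes every point. Its expected time is polynomial in $s$, $m$ and the sizes of the deciders.

*Proof.* The first two claims are immediate. Step 1 is an NP query. Step 2 uses the theorem of Bellare, Goldreich and Petrank [3]: with an NP oracle, a uniformly random witness of a satisfiable NP instance can be generated in expected polynomial time. The query in step 3 does not mention $P$, so the lengths of the points do not accumulate.

To each point, associate the set of candidates that fail it. On any $2m$ candidates, these sets have at most $\Pi=2(12mN/p)^p$ traces, by the bound on cells. The Vapnik–Chervonenkis inequality [20] bounds by $4\Pi e^{-m/128}$ the probability that some set has a sample frequency differing from its true frequency by more than $1/4$. For large $C$, this is at most $1/2$.

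Thus, with probability at least $1/2$, a round either stops or removes at least a quarter of the remaining candidates, whichever point the solver chooses. There are fewer than $2^{s+1}$ candidates, so the expected number of rounds is $O(s)$. ∎

**Algorithm ElimSmt.** Let $D_\omega$ be a decider for $F$. In each use of Committee, the parameter $s$ or $g$ runs through $1,2,4,\dots$ until the call returns.

1. For $j=\omega,\dots,1$, do the following. If $Q_j=\forall$, complement the decider before and after.
   - (a) Run Committee on programs $\sigma$ of size at most $s$, where $\sigma$ passes $(y,v)$ if $D_j(y,v)\Rightarrow D_j(y,\sigma(y))$. Put $D'(y)=\bigvee_iD_j(y,\sigma_i(y))$, over the returned programs.
   - (b) Run Committee on deciders of size at most $s$, where a decider passes $y$ if it agrees with $D'$ there. Let $D_{j-1}$ be the majority of the returned deciders.
2. Run Committee on lists of at most $g$ hyperplanes, each within the length that Proposition 2 gives for the set accepted by $D_0$. A list passes $(x,x')\in\mathbb R^{2\ell}$ if $D_0(x)=D_0(x')$ or some listed form has different signs at $x$ and $x'$. Let $\mathcal G$ be the union of the returned lists.
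3. For each member of $\mathcal G$ in turn, delete it if the rest still passes all pairs. Each test is one solver call.
4. Output a Boolean circuit that reads the signs of the forms of $\mathcal G$, finds a rational point with these signs by linear programming, and evaluates $D_0$ there.

**Theorem 2.** For every prenex formula $\Phi$, ElimSmt runs in expected time polynomial in $|\Phi|+w+h_0$, with SMT as an oracle. Its output is always an equivalent quantifier-free formula with shared subformulas, and satisfies the bounds on hyperplanes of Theorem 1. The length of the output is polynomial in $\ell$ and the length of the shortest such formula.

*Proof.* Suppose that $D_j$ decides $S_j$ and, after complementing if necessary, that $Q_j=\exists$. If $y\in S_{j-1}$, choose $v$ with $(y,v)\in S_j$. Some returned program passes $(y,v)$, so $D'(y)$ holds. The converse is clear. Hence $D'$ decides $S_{j-1}$, and so does $D_{j-1}$.

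A witness program passes every point, so step (a) ends with $s\le2w$. There we take $Z=\emptyset$ and $\log N$ polynomial in $s+|D_j|$.

Composing the witness programs with $F$ gives a decider for $S_{j-1}$ of size $(|\Phi|+w)^{O(1)}$. This bounds $s$ in step (b). There we take $Z=S_{j-1}$ and $N=2^s$, so $m=O(d_{j-1}s)$, independently of $|D'|$. Consequently one polynomial in $|\Phi|+w$ bounds every $|D_j|$. Sizes do not compound from block to block.

A list passes all pairs exactly when it is adequate for $S_0$. By Proposition 2, step 2 ends with $g\le\max(1,2h_0)$. Here $Z=\{(x,x'):D_0(x)=D_0(x')\}$ and $N=g$. So $\mathcal G$ is adequate and has $O(\ell g\log(g+1))$ members.

Step 3 leaves an adequate set that is minimal for inclusion. If $S_0$ is regular, which includes the case $h_0=0$, this is the set of essential hyperplanes, by Lemmas 2 and 3. Step 4 is correct because $\mathcal G$ is adequate. It encodes a polynomial-time computation, so its circuit can be built in polynomial time. Lemma 5 now gives the time bound.

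Finally, an equivalent formula of length $L$ yields a decider of size $L^{O(1)}$, and $h_0\le L$. So $|D_0|$, the length of $\mathcal G$ and the size of the circuit are all $(\ell+L)^{O(1)}$. ∎

The term $w$ cannot simply be dropped unless the polynomial hierarchy collapses. Deciding whether $\exists\vec v\,F$ is valid is $\Pi_2^p$-hard, and valid formulas have $h_0=0$. An always-correct algorithm with expected time polynomial in $|\Phi|+h_0$ would have a short run on each of them. Guessing its random bits and checking its output with the solver would put $\Pi_2^p$ inside $\Sigma_2^p$.

## 5 Comparison with Other Algorithms

### 5.1 Complexity bounds

*Proof of the time bound in Theorem 1.* By (1) and $(\ast)$, every hyperplane returned by Simplify has length $2^{O(q)}|\Phi|^{O(1)}$. This bound depends only on the set being described, so it does not grow with successive calls. Each iteration enlarges numbers only polynomially, and $2^q\le(d+n)^d$. It therefore suffices to count operations.

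Step 1 takes $|\Phi|^{O(1)}(d+n)^{O(d)}$ operations. By Proposition 1, the table for $S_j$ has $(d+h_j)^{O(1)}$ hyperplanes, and so $(d+h_j)^{O(d_j)}$ cells. Project yields $(d+h_j)^{O(k_j)}$ hyperplanes in dimension $d_{j-1}$.

Labelling takes one linear program for each pair of an old cell and a new cell. Since $d_j\le2k_jd_{j-1}$, labelling and simplification together take $(d+h_j)^{O(k_jd_{j-1})}$ operations. ∎

We have $K_jk_jd_{j-1}\le\ell K_0$ and $d\le\ell K_0$. By (1), the time of Elim is therefore at most
$$|\Phi|^{O(1)}(d+n)^{O(\ell K_0)}\ \le\ |\Phi|^{O(1)}(d+n)^{O(\ell2^q)}$$
on every input. This is one exponential below the bound of [14]. Up to the constant in the exponent, it has the dependence on $n$ of the DNF construction of Basu, Pollack and Roy [2], namely $n^{(\ell+1)K_0}$. The substitution methods [7, 13, 21] are also doubly exponential under unbounded alternation.

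The gain over these bounds is that Theorem 1 has $h_j$ in place of $(n+1)^{K_j}$. For example, take all $k_j=1$, and suppose that each $S_j$ has some definition with integer coefficients of $B$ bits. Then $h^*\le2^{O(Bd)}$, and the time is $|\Phi|^{O(1)}(d+n)^{O(d)}2^{O(Bd^2)}$. So Elim exceeds singly exponential time only when some intermediate set cannot be written with coefficients of polynomial length.

For DNF output, the exponent $O(d)$ is optimal up to a constant factor. The grid $\{1,\dots,r\}^\ell$ can be defined with $2\ell r$ atoms, and it needs $r^\ell$ disjuncts.

Recent improvements of Fourier–Motzkin elimination, by redundancy removal [11] or by bounded treewidth [23], concern one existential block over a conjunction. Theorem 1 allows any Boolean structure and any prefix.

### 5.2 Comparison on each input

Theorem 2 can be compared with earlier algorithms on every input, when SMT calls are charged in the same way on both sides.

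**Proposition 3.** Consider any run of ExistElim on $\Phi$, block by block, with any choice of models and generalizations. If the formulas it writes have total length $W$, then $w+h_0\le(|\Phi|+W)^{O(1)}$. The same holds for any procedure that eliminates one variable at a time, from the inside out, and writes a quantifier-free linear formula after each step.

The proof needs the following consequence of the method of Frank and Tardos [9]. Locating a real point by additions and comparisons is also the method of [8].

**Lemma 6.** For each conjunction $M(y,v)$ of strict and nonstrict rational inequalities, there is a program of polynomial size that, given a real $y$, returns a solution $v$ whenever one exists.

*Proof.* Replace each strict inequality $f>0$ by $f\ge\tau$, and maximize $\tau\in[0,1]$, writing $v$ as a difference of nonnegative vectors. Each basis of this linear program gives an affine map $v=\alpha(y)$ with coefficients of polynomial length. If the fibre over $y$ is nonempty, an optimal basis satisfies $M(y,\alpha(y))$. For rational $y$, one can be found in polynomial time.

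All the conditions $M(y,\alpha(y))$ depend only on signs of products $c\cdot(y,1)$, where $c$ is an integer vector with $\|c\|_1\le R$ and $\log R$ is polynomial. It thus suffices to compute the binary digits of a rational point $\tilde y$ that gives the same signs as $y$. The program then finds $\alpha$ at $\tilde y$ by a Boolean computation, and evaluates $\alpha(y)$. It multiplies by binary integers through doubling and adding, and divides with the third kind of assignment.

Start from $u=(y,1)\in\mathbb R^p$. Put $\varepsilon=1/(4R)$ and $\Lambda=2^{p^2}\varepsilon^{-p}$. While $u\ne0$, let $\mu=\|u\|_\infty$. Long division, which uses only comparison, subtraction and doubling, gives the digits of a rational vector $\rho$ within $\varepsilon/\Lambda$ of $u/\mu$. The algorithm of Lenstra, Lenstra and Lovász [12] finds, in polynomial time, an integer $1\le b\le\Lambda$ and a vector $a\in\mathbb Z^p$ with $\|b\rho-a\|_\infty\le\varepsilon$.

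Then $u'=bu-\mu a$ has norm at most $\mu/(2R)$. So the sign of $c\cdot u$ is that of $c\cdot a$ if this is nonzero, and that of $c\cdot u'$ otherwise. Also, $u'$ vanishes in every coordinate where $u$ is $0$ or $\pm\mu$, so its support is smaller. Continue with $u'$.

After at most $p$ rounds we have vectors $a_1,a_2,\dots$, each of norm at most $\Lambda$. The integer vector $\sum_i(2R\Lambda)^{p-i}a_i$ gives every $c$ the same sign as $(y,1)$ does. Its last coordinate is positive, and dividing by it yields $\tilde y$. ∎

*Proof of Proposition 3.* The run writes a definition of $S_0$, so $h_0\le W$. At an existential block, ExistElim writes conjunctions contained in $S_j$ whose projections cover $S_{j-1}$. Apply Lemma 6 to each conjunction, and return the first result that satisfies its conjunction, or $0$ if there is none. This is a witness program. For a universal block, use the complements.

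For a single variable, let $r_i(y)$ be the roots of the atoms of the current formula. A witness program tries the points $0$, $r_i\pm1$ and $(r_i+r_{i'})/2$ of Ferrante and Rackoff [7]. Composing such programs gives a witness program for a block. ∎

There is no converse bound. Consider the formula
$$\forall\vec u\,\exists\vec v\ \Big(\bigvee_{i\le k}(u_i>1\vee u_i<-1)\ \vee\ \Big(\bigwedge_{i\le k}-v_i\le u_i\le v_i\ \wedge\ \sum_iv_i\le x\Big)\Big).$$
It is equivalent to $x\ge k$, and it has the witnesses $u_i=1$ and $v_i=|u_i|$. So ElimSmt takes expected time polynomial in $k$. However, all $2^k$ hyperplanes $\sum_i\pm u_i=x$ are essential for $S_1$. Every procedure covered by Proposition 3 therefore writes at least $2^k$ atoms, however it simplifies.

Proposition 3 does not cover lazy methods such as [15], which may avoid describing the sets $S_j$ in full.

## 6 Conclusion and Future Work

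The hyperplanes that suffice to describe a set are exactly those that cut out its essential flats. This criterion gives a deterministic elimination algorithm whose cost is governed by the simplest descriptions of the intermediate sets. With an SMT oracle and randomization, it gives an algorithm whose cost is governed by the final set and by the smallest witness programs.

We have not implemented either algorithm, and the polynomials in our bounds are large. It remains open whether the factor $\ell\log(h+1)$ can be reduced for sets that are not regular. It would also be useful to find a counterpart of Lemma 2 for mixed integer and real arithmetic, where periodicity is not visible in the local cones.
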